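\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]

\title{A Short Proof of the Non-existence of Hamiltonian Paths for Some
History Based Pivot Rules on Acyclic Unique Sink Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an acyclic unique sink orientation of the $d$-cube, every face has exactly
one source and one sink. Aoshima, Avis, Deering, Matsumoto and Moriyama proved
that no Hamiltonian path of such an orientation can be followed by the
least-recently basic rule or the least iterations in the basis rule when
$d\ge 3$, or by the least-recently entered rule when $d\ge 5$. We give a short
proof from the definitions. Its only tool is that a Hamiltonian path which
returns to a face must do so next to a vertex of that face that it has already
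visited. The same tool excludes the least-used direction rule for $d\ge 7$, as
those authors conjectured.
\end{abstract}

\section{Introduction}

The simplex method walks along the edges of a polytope, and a pivot rule decides
which improving edge it takes. Klee and Minty \cite{KM} showed that Dantzig's
rule can be led through every vertex of a deformed cube. Zadeh \cite{Za}
proposed to avoid this by consulting the record of earlier pivots, and rules that
do so are called \emph{history based}. Exponential lower bounds are now known for
several of them \cite{AF,DFH,Th}. A finer question is whether they can be led
through every vertex.

The question is naturally posed for \emph{acyclic unique sink orientations}
(AUSOs) \cite{SW}, the acyclic orientations of the $d$-cube in which every face
has one sink and one source. We regard a vertex as a set of coordinates, and write
$[a,b]=\{a,\dots,b\}$ and $[k]=[1,k]$, with $[0]=\emptyset$. The \emph{signed
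direction} $+i$ inserts the coordinate $i$, and $-i$ deletes it. Faces are named
by equations: $x_i=1$ means that $i$ is present, and $x_i=0$ that it is absent.

Aoshima, Avis, Deering, Matsumoto and Moriyama \cite{AADMM} enumerated the
Hamiltonian paths of six history based rules on small AUSOs. They then proved
that the least-recently basic rule and the least iterations in the basis rule have
none for $d\ge3$, and that the least-recently entered rule has none for $d\ge5$.
Their enumeration shows that these thresholds are sharp. Their proof, the only
one we know of, rests on Williamson Hoke's characterization of AUSOs by their
indegrees \cite{WH}. For the least-recently entered rule it determines four
consecutive segments of the path vertex by vertex, using an induction and a table
of history values, and arrives at a square with two sources.

We prove the same theorems by looking at large faces, those of codimension one and
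two. The path under study is necessarily the one found in \cite{AADMM}, but we need
to know less about it. The indegree theorem is not used. The induction along the
second segment is replaced by a direct identification of its endpoint. One chain
of inequalities replaces the table, and the fourth segment is not needed, because
a contradiction is already present at the end of the third.

Section~\ref{sec:rules} recalls the rules and Section~\ref{sec:paths} gives the one
fact about AUSOs that we use. In Section~\ref{sec:none} we prove the two theorems
of \cite{AADMM}. We then apply the method to the least-used direction rule for
$d\ge7$, a case left there as a conjecture. Section~\ref{sec:disc} lists what our
arguments leave open.

\section{History based pivot rules}
\label{sec:rules}

We use the conventions of \cite{AADMM}. A path starts at $\emptyset$ and its
vertices are numbered $1,2,\dots$. The signed directions play the role of the
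variables: $+i$ is \emph{basic} at the vertices containing $i$, and $-i$ at the
others, so a step in direction $t$ makes $t$ enter the basis. A direction is
\emph{improving} if it follows an outgoing edge. Each rule below takes an improving
direction $t$ with least history value $h(t)$. Ties may be broken in any way.

\begin{itemize}
\item \emph{Least-recently basic rule} (Johnson, see \cite{Cu}): $h(t)$ is the
number of the last vertex at which $t$ was basic, or $0$ if there is none.
\item \emph{Least iterations in the basis rule} \cite{AMM}: $h(t)$ counts the
vertices so far at which $t$ was basic.
\item \emph{Least-recently entered rule} \cite{FT}: $h(t)$ is the number of the
vertex at which $t$ last became basic. Initially $h(+i)=0$ and $h(-i)=1$.
\item \emph{Least-used direction rule} \cite{AMM,De}: $h(+i)=h(-i)$ is the number
of steps so far that changed coordinate $i$. We call it the \emph{count} of $i$.
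\end{itemize}

We also mention Cunningham's \emph{least-recently considered rule} \cite{Cu}. It
runs cyclically through a fixed list of the $2d$ signed directions, taking each
one that is improving when its turn comes.

\section{Hamiltonian paths on AUSOs}
\label{sec:paths}

Let $P$ be a directed Hamiltonian path of an AUSO. By acyclicity, every edge of
the cube points from its earlier to its later end on $P$. So a direction is
improving exactly when it leads to an unvisited vertex. If it leads to a visited
vertex we call it \emph{blocked}.

\begin{lem}
\label{lem:face}
Every vertex of a face $F$, except the one that $P$ visits first, is adjacent to an
earlier vertex of $F$.
\end{lem}
\begin{proof}
Otherwise this vertex and the first one are both sources of $F$.
\end{proof}

The observation is standard. It underlies the link between such vertex orders and
shellings; see \cite{WH} and \cite[Section 4]{CCMW}.

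Suppose now that $P$ follows one of the four rules in the list above. Inserting a
coordinate that has never been used is improving and has $h=0$, while every other
possible step has $h>0$. Hence, after renaming the coordinates, $P$ begins
\begin{equation}
\label{eq:start}
\emptyset,\ [1],\ [2],\ \dots,\ [d].
\end{equation}

\section{Non-existence of Hamiltonian paths}
\label{sec:none}

\subsection{The theorems of Aoshima et al.}

The first step of $P$ leaves the facet $x_1=0$, in which only $\emptyset$ has been
visited. By Lemma~\ref{lem:face}, \emph{the first return of $P$ to this facet is at
a singleton}. Both proofs start from this fact.

\begin{thm}[{\cite[Theorem 4.1]{AADMM}}]
\label{thm:basic}
For $d\ge3$, neither the least-recently basic rule nor the least iterations in the
basis rule follows a Hamiltonian path on an AUSO of the $d$-cube.
\end{thm}
\begin{proof}
At the end of \eqref{eq:start} both rules have $h(-i)=i$ for all $i$. They therefore
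take $-1$ and return to the facet $x_1=0$ at $[2,d]$, which is not a singleton.
\end{proof}

As noted in \cite{AADMM}, the least-recently considered rule makes the same steps if
its list begins $+1,\dots,+d,-1$. So such lists are also excluded for $d\ge3$.

For the other two rules we first find the singleton.

\begin{lem}
\label{lem:descent}
Let $d\ge3$, and let $P$ follow the least-recently entered rule or the least-used
direction rule. Then $P$ goes from $[d]$ to $\{d\}$ by deletions alone, and deletes
$1$ last.
\end{lem}
\begin{proof}
Let $P$ first return to the facet $x_1=0$ at $\{j\}$. From $[d]$ until then, $-1$ is
improving and $h(-1)=1$, while every possible insertion has $h\ge2$. So $P$ descends
from $[d]$ to $\{j\}$ by deletions, the last being that of $1$. The deletion of $i$
returns $P$ to the facet $x_i=0$, whose earlier vertices are $[0],\dots,[i-1]$. By
Lemma~\ref{lem:face},
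\begin{equation}
\label{eq:one}
\text{when $i$ is deleted, at most one larger coordinate is present.}
\end{equation}
Since $j$ stays, all coordinates above $j$ are deleted before any below $j$. The
descent thus passes through $[j]$, which would be a second visit unless $j=d$.
\end{proof}

\begin{thm}[{\cite[Theorem 4.2]{AADMM}}]
\label{thm:lre}
For $d\ge5$, the least-recently entered rule follows no Hamiltonian path on an AUSO
of the $d$-cube.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:descent}, such a path $P$ first returns to the facet $x_1=0$ at
$\{d\}$, and at that moment
\[
h(-d)<h(+1)<h(+2)<\dots<h(+d)<h(-i)\qquad\text{for all } i<d.
\]
Both $-d$ and $+1$ are blocked, so $P$ takes $+2$. This unblocks $-d$, which leads to
$\{2\}$. Now $+1,+3,+4,\dots,+d$ have the least values, in this order. At $[2,k]$, for
$2\le k<d$, the direction $+1$ is blocked by $[k]$, so $P$ takes $+(k+1)$ to the
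unvisited vertex $[2,k+1]$. Thus $P$ runs through
\[
\{d\},\ \{2,d\},\ \{2\},\ [2,3],\ \dots,\ [2,d].
\]
The last vertex lies in the face $x_1=0$, $x_d=1$, whose earlier vertices are $\{d\}$
and $\{2,d\}$. Having $d-1\ge4$ elements, it is adjacent to neither. This contradicts
Lemma~\ref{lem:face}.
\end{proof}

This completes the proof of the two theorems. It also shows why their thresholds
differ by two. In Theorem~\ref{thm:basic} the path starts at the source of the cube,
changes every coordinate once, and then undoes its first change. This is impossible
in dimension three or more. In Theorem~\ref{thm:lre} the path does exactly the same,
from $\{2,d\}$ onwards, in the $(d-2)$-dimensional face $x_1=0$, $x_2=1$.

\subsection{The least-used direction rule}

The next statement is conjectured in \cite[Section 3.3]{AADMM}, and we know of no
earlier proof. Whenever we name a face below, we are applying Lemma~\ref{lem:face} to
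it. We write $A+d$ for $A\cup\{d\}$.

\begin{thm}
\label{thm:lud}
For $d\ge7$, the least-used direction rule follows no Hamiltonian path on an AUSO of
the $d$-cube.
\end{thm}
\begin{proof}
Let $P$ be such a path. By \eqref{eq:one}, its descent to $\{d\}$ deletes
$d-1,\dots,1$ in this order. The visited vertices are then $[k]$ and $[k]+d$ for
$0\le k<d$. The count of $d$ is $1$ and all other counts are $2$.

\begin{itemize}
\item \emph{From $\{d\}$ to $[2,d]$.}
When a coordinate $l$ with $2\le l<d$ is next inserted, all earlier vertices of the
facet $x_l=1$ contain $[l]$. So if $1$ is absent then, $2,\dots,l-1$ must be present.
As $+1$ and $-d$ are blocked at $\{d\}$, the path takes $+2$. It then takes $-d$, which
has the least count, and reaches $\{2\}$.

At the vertices $[2,k]$ and $[2,k]+d$ the direction $+1$ is blocked. Until $[2,d]$ is
reached, inserting the smallest absent coordinate other than $1$ is improving and has
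count $2$, while deletions have count $3$. So $P$ inserts $3,\dots,d-1$ in this order,
and inserts $d$ at some vertex $[2,k]$. Here $k\ne2$ because $\{2,d\}$ has been
visited, and $k\le3$ by the face $x_1=0$, $x_d=1$. On arrival at $[2,d]$, the visited
vertices are therefore
\begin{equation}
\label{eq:list}
\{2\},\quad \{2,3\},\quad\text{and}\quad [k],\ \ [k]+d,\ \ [2,k]+d\quad(0\le k<d),
\end{equation}
where $[2,k]$ is empty for $k<2$. The count of $1$ is $2$ and all others are $3$.

\item \emph{The next two steps.}
For $2\le i\le d-2$, the vertices \eqref{eq:list} in the facet $x_i=0$ contain none of
$i+1,\dots,d-1$. Hence, for these $i$,
\begin{equation}
\label{eq:two}
\text{when $i$ is next deleted, at most one of $i+1,\dots,d-1$ is present.}
\end{equation}
At $[2,d]$ the directions $+1$ and $-(d-1)$ are blocked. The direction $-d$ is excluded
by the face $G$ given by $x_1=x_d=0$, whose visited vertices are $\emptyset$, $\{2\}$
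and $\{2,3\}$. By \eqref{eq:two}, $P$ must take $-(d-2)$, to $u=[2,d-3]\cup\{d-1,d\}$.
It then takes $+1$, which has the least count, to $w=u\cup\{1\}$.

\item \emph{The descent from $w$.}
Present coordinates now have count $3$ and absent ones have count $4$, and deletions
preserve this. So $P$ deletes for as long as some deletion is improving. While $d-1$
is present, \eqref{eq:two} lets $2,\dots,d-3$ leave only in decreasing order.
Therefore $-(d-1)$ is blocked by a vertex of \eqref{eq:list} as long as $1$ or $d$
remains. On the other hand, $u$ is the only vertex before $w$ that contains $d-1$ but
not $d-2$. So $-d$ is improving while $d$ remains, and after that $-1$ is improving
while $1$ remains. It follows that $P$ deletes both $1$ and $d$ while keeping $d-1$.
\end{itemize}

The deletion of $d$ enters the face $x_{d-1}=1$, $x_d=0$, whose only earlier vertex is
$[d-1]$. As $d-2$ is absent, $1$ must still be present. The later deletion of $1$ leads
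to a vertex $z$ of $G$, so $|z|\le3$. But $z$ also lies in the face $x_1=0$,
$x_{d-1}=1$, whose earlier vertices are $[2,d]$ and $u$, so $|z|\ge|u|-1=d-3$. Hence
$d\le6$.
\end{proof}

\section{Discussion}
\label{sec:disc}

Lemma~\ref{lem:face} was applied only to faces given by one or two equations. The
three theorems therefore hold for every acyclic orientation of the cube in which the
faces of codimension one and two have unique sources.

For the least-used direction rule, the enumeration in \cite{AADMM} found Hamiltonian
paths for $2\le d\le5$ and none for $d=6$. Theorem~\ref{thm:lud} settles all higher
dimensions, but the case $d=6$ still rests on that computation.

For the least-recently considered rule, the same enumeration found no Hamiltonian path
for $5\le d\le7$, and the text of \cite{AADMM} announces non-existence in all higher
dimensions. The argument given there covers only the lists beginning $+1,\dots,+d,-1$,
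and so does ours. We have no proof for arbitrary lists. Nor do we address the question,
raised there, of whether Zadeh's rule has Hamiltonian paths in every dimension.

\end{document}
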